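\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fw}[1]{\overrightarrow{#1}}
\newcommand{\bw}[1]{\overleftarrow{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\closedefi}{\hfill$\bullet$}

\title{On Bisimilarity and Logical Equivalence\\
for Quasi-Discrete Closure Spaces: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
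Quasi-discrete closure models represent graphs and digital images in spatial
model checking. Ciancia, Latella, Massink and de Vink proved that, on every such
model, compatible-path bisimilarity (CoPa-bisimilarity) coincides with
equivalence in the infinitary reachability logic ICRL. We give a simpler proof.
Like theirs, it applies to models of any cardinality and assumes that a
conjunction may have as many conjuncts as the model has points. It consists of
two short lemmas: (i)~for any monotone modalities, logical equivalence is the
largest symmetric relation that preserves proposition letters and satisfies one
set inclusion per modality; (ii)~for the reachability modalities, that inclusion
is equivalent to the existence of compatible paths. There is no counting of
zones, and matching functions are never normalised or combined. The same two
lemmas give the logical characterisations of CM-bisimilarity on closure models
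and of CMC-bisimilarity on quasi-discrete ones, and the agreement of
CoPa-bisimilarity with two-way divergence-blind stuttering bisimilarity.
\end{abstract}

\section{Introduction}

Many questions about an image or a floor plan concern routes: can an exit be
reached from here without crossing a wall? Spatial model checking answers them
by evaluating modal formulas on \emph{closure models}~\cite{CLLM16}. These are
based on closure spaces, in which closure, unlike its topological counterpart,
need not be idempotent. Graphs and images belong to the subclass of
\emph{quasi-discrete} closure models (QdCMs)~\cite{Gal03}.

To reduce a model before checking it, one has to know which points the logic
cannot tell apart. Ciancia, Latella, Massink and de Vink~\cite{CLMV25} settle
this for three logics. The proximity logics IML and IMLC correspond to
CM-bisimilarity and CMC-bisimilarity. Their principal result,
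\cite[Theorem~5.15]{CLMV25}, concerns the logic ICRL of forward and backward
conditional reachability: \emph{two points of a QdCM satisfy the same ICRL
formulas if and only if they are CoPa-bisimilar}. Here conjunctions may be
indexed by the points of the model. A CoPa-bisimulation must answer every path by
a \emph{compatible} one, meaning that the two paths can be cut into equally many
non-empty zones with corresponding zones fully related.

Most of the work in their proof goes into the zones. In one direction, the
\emph{matching functions} that describe the zones are normalised and then used to
trace indices from one path to the other. In the other direction, a recursive
function counts the zones of a path. An induction on that number splits the path
at its first change of equivalence class and concatenates two pairs of compatible
paths. The recent paper~\cite{CGL26} relies on this proof, and we know of no
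later one. Compatible paths can also be built from a one-step condition, as in
\cite[Lemma~5.9]{CLMV25} and \cite[Lemma~3.3]{CGL26}, again by concatenating
compatible pairs. In all three places, finding matching functions for the
concatenation is left to the reader.

The present paper does without this bookkeeping. Let $Z(S,T)$ be the set of
points from which $S$ can be reached through $T$, and let $B[S]$ be the image of
$S$ under a relation $B$. We show that the compatible-path requirement on $B$ is
equivalent to the inclusion
\[
  B[Z(S,T)] \subseteq Z(B[S],B[T]) \qquad \text{for all sets } S,T.
\]
One implication holds because a path can be stopped as soon as it meets its
target, which makes the order of its zones irrelevant. The other holds because a
path in a closure space may pause, so that every position of the given path can
be a zone by itself. From the inclusion onwards, the only property of $Z$ that
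matters is monotonicity.

\paragraph{\em Contributions.}
\begin{itemize}
\item We prove the characterisation of CoPa-bisimilarity for all QdCMs
  (Theorem~\ref{thm:main}), with conjunctions of the same size as
  in~\cite{CLMV25}. The whole proof is Lemma~\ref{lem:logic}, which does not
  mention paths, and Lemma~\ref{lem:paths}, which does not mention formulas. No
  result from the literature is assumed.
\item The same lemmas give, in a few lines each, results that have separate
  proofs in~\cite{CLMV25}: the characterisations of CM- and CMC-bisimilarity,
  the connection with stuttering, and the agreement with an earlier definition
  of CoPa-bisimilarity.
\end{itemize}

\paragraph{\em Further related work.}
Inclusions of the above shape define the $\Lambda$-simulations of Gor\'in and
Schr\"oder~\cite{GS13}, from whom we take the notion and its name.
Lemma~\ref{lem:logic} is not new in substance. Its first half is their
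preservation argument, and its second half is the separating-formula argument
that goes back to Hennessy and Milner~\cite{HM85} and is also used
in~\cite{CLMV25}. Beohar et al.~\cite{BGKM23} develop such theorems in general
through families of definable sets.

Matching paths block by block originates with Browne, Clarke and
Grumberg~\cite{BCG88}, and the link between divergence-blind stuttering and
logics with \emph{until} is due to De Nicola and Vaandrager~\cite{DV95}. Closest
to our set-based treatment of reachability is the work of Ranzato and Tapparo.
They characterise stuttering partitions of a Kripke structure by closure under
the existential until operator~\cite[Section~7.2]{RT07}, and they express
stuttering simulations by an inclusion much like condition~(c) of
Lemma~\ref{lem:paths}~\cite{RT09}. The equivalence of conditions (a) and (c) of
that lemma is established in the proofs of
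\cite[Lemmas~5.8 and~5.9]{CLMV25}. What we add is the short cycle of implications
through the inclusion above, which identifies CoPa-bisimulations as
$\Lambda$-bisimulations. Path-based bisimulations for other spatial logics are
studied in~\cite{LPS20,BCG22}.

\paragraph{\em Structure.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cm} proves the lemma on
logics and applies it to CM-bisimilarity, and Section~\ref{sec:cmc} applies it to
CMC-bisimilarity. Section~\ref{sec:copa}, which can be read directly after
Lemma~\ref{lem:logic}, proves the main theorem. Section~\ref{sec:concl}
concludes. The appendix treats the earlier definition.

\section{Preliminaries}\label{sec:prelim}

For $B \subseteq X \times X$ and $A \subseteq X$, let
$B[A] = \{\, y \mid x \mathrel{B} y \text{ for some } x \in A \,\}$, and write
$B[x]$ for $B[\{x\}]$. The set $A$ is \emph{$B$-invariant} if
$B[A] \subseteq A$. For a tuple of sets $\bA = (A_1,\dots,A_n)$ we put
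$B[\bA] = (B[A_1],\dots,B[A_n])$. Finite sequences of points are written as
words. Thus $T^*S$ consists of the non-empty sequences whose last entry is in $S$
and whose other entries are in $T$. A set $\mathtt{AP}$ of proposition letters is
fixed throughout.

\begin{defi}[Closure model]
A \emph{closure model} (CM) is a triple $(X,\cC,\cV)$ with
$\cV : \mathtt{AP} \to \cP(X)$ and $\cC : \cP(X) \to \cP(X)$ such that
$\cC(\emptyset) = \emptyset$, $A \subseteq \cC(A)$ and
$\cC(A \cup A') = \cC(A) \cup \cC(A')$ for all $A,A' \subseteq X$. It is
\emph{quasi-discrete} (a QdCM) if $\cC(A) = \bigcup_{a \in A} \cC(\{a\})$ for all
$A \subseteq X$. \closedefi
\end{defi}

The \emph{interior} is $\cI(A) = X \setminus \cC(X \setminus A)$. Since $\cC$
preserves binary unions, both $\cC$ and $\cI$ are monotone. A relation $B$
\emph{preserves letters} if every $\cV(p)$ is $B$-invariant. For symmetric $B$,
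this says that related points satisfy the same letters.

In a QdCM, write $x \to y$, or $y \leftarrow x$, when $y \in \cC(\{x\})$. Next to
$\fw{\cC} = \cC$ there is the converse closure
$\bw{\cC}(A) = \{\, x \mid x \to a \text{ for some } a \in A \,\}$. The
corresponding interiors are $\fw{\cI}$ and $\bw{\cI}$.

\begin{defi}[Path]
In a QdCM, a sequence $x_0 \cdots x_\ell$ with $\ell \geq 0$ is a \emph{forward
path from $x_0$} if $x_i \to x_{i+1}$ for all $i < \ell$, and a \emph{backward
path from $x_0$} if $x_i \leftarrow x_{i+1}$ for all $i < \ell$. \closedefi
\end{defi}

The axiom $A \subseteq \cC(A)$ makes $\to$ and $\leftarrow$ reflexive. Hence a
path remains a path when its first point is repeated (compare
\cite[Remark~2.7]{CGL26}).

\section{Bisimilarity for Closure Models}\label{sec:cm}

The three logics of~\cite{CLMV25} differ only in their modalities, so we define
them together. Fix a CM $(X,\cC,\cV)$ and a set $\Lambda$ of operators
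$F : \cP(X)^n \to \cP(X)$, each of some finite arity $n$ and monotone in every
argument.

\begin{defi}[The logic $\cL(\Lambda)$]\label{def:logic}
The formulas of $\cL(\Lambda)$ are
\[
  \Phi ::= p \;\mid\; \neg\Phi \;\mid\; \textstyle\bigwedge_{i \in I} \Phi_i
  \;\mid\; F(\Phi_1,\dots,\Phi_n)
  \qquad (p \in \mathtt{AP},\ F \in \Lambda).
\]
The set $\sem{\Phi}$ of points satisfying $\Phi$ is, in the four cases,
$\cV(p)$, $X \setminus \sem{\Phi}$, $\bigcap_{i \in I} \sem{\Phi_i}$ and
$F(\sem{\Phi_1},\dots,\sem{\Phi_n})$. Sets of the form $\sem{\Phi}$ are
\emph{definable}. Points that satisfy the same formulas are
\emph{$\cL(\Lambda)$-equivalent}. \closedefi
\end{defi}

\emph{Throughout, conjunctions of at most $|X|$ formulas are available}, and
hence so are disjunctions of that size. Larger ones may be allowed too. The
proofs in~\cite{CLMV25} need the same, as they form conjunctions indexed by $X$;
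see also Remark~\ref{rem:width}.

\begin{defi}[$\Lambda$-bisimulation, after \cite{GS13}]
A \emph{$\Lambda$-bisimulation} is a symmetric, letter-preserving relation
$B \subseteq X \times X$ such that
\begin{equation}\label{eq:incl}
  B[F(\bA)] \subseteq F(B[\bA])
\end{equation}
for every $F \in \Lambda$ and every tuple $\bA$ of subsets of $X$ of the
appropriate length. \closedefi
\end{defi}

\begin{lem}\label{lem:logic}
$\cL(\Lambda)$-equivalence is the largest $\Lambda$-bisimulation.
\end{lem}

\begin{proof}
Write $E$ for $\cL(\Lambda)$-equivalence, and let $B$ be a
$\Lambda$-bisimulation. The $B$-invariant sets include each $\cV(p)$. They are
closed under intersections and, as $B$ is symmetric, under complements. They are
closed under each $F \in \Lambda$, because
$B[F(\bA)] \subseteq F(B[\bA]) \subseteq F(\bA)$ when the sets in $\bA$ are
invariant. So every definable set is $B$-invariant, that is, $B \subseteq E$.

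The relation $E$ is itself symmetric and preserves letters. Moreover, every set
$E[A]$ is definable: for $a \in A$ and $z \notin E[A]$ choose a formula
$\delta_{a,z}$ true at $a$ and false at $z$; then
$\bigvee_{a \in A} \bigwedge_{z \notin E[A]} \delta_{a,z}$ holds on $A$, hence on
$E[A]$, and nowhere else. Thus $F(E[\bA])$ is definable, and therefore
$E$-invariant. It contains $F(\bA)$ by monotonicity, so it contains $E[F(\bA)]$.
\end{proof}

As a first application we consider the proximity logic IML, which is
$\cL(\{\cC\})$ with its modality written $\mathcal{N}$.

\begin{defi}[CM-bisimilarity]\label{def:cm}
A symmetric, letter-preserving relation $B$ on a CM is a \emph{CM-bisimulation}
if, whenever $x \mathrel{B} y$ and $x \in \cI(S)$, some $S' \subseteq B[S]$ has
$y \in \cI(S')$. \emph{CM-bisimilarity} is the union of these relations.
\closedefi
\end{defi}

\begin{thm}\label{thm:cm}
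In every CM, with conjunctions of up to $|X|$ formulas, IML-equivalence equals
CM-bisimilarity.
\end{thm}

\begin{proof}
By monotonicity, a set $S'$ as required exists exactly when $y \in \cI(B[S])$. So
the CM-bisimulations are the $\{\cI\}$-bisimulations. Since $\cC$ and $\cI$ are
interdefinable by negation, IML and $\cL(\{\cI\})$ define the same sets. Apply
Lemma~\ref{lem:logic}.
\end{proof}

\begin{rem}
This is \cite[Theorem~3.9]{CLMV25}, which is stated there for QdCMs. The first
step of the proof is the observation made for neighbourhood models in
\cite[Example~17]{GS13}.
\end{rem}

\section{CMC-Bisimilarity for QdCMs}\label{sec:cmc}

On a QdCM one can look in both directions. The logic IMLC is
$\cL(\{\fw{\cC},\bw{\cC}\})$.

\begin{defi}[CMC-bisimilarity]
A \emph{CMC-bisimulation} on a QdCM is a relation that satisfies
Definition~\ref{def:cm} both for $\fw{\cI}$ and for $\bw{\cI}$.
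\emph{CMC-bisimilarity} is the union of these relations. \closedefi
\end{defi}

\begin{thm}[{\cite[Theorem~4.14]{CLMV25}}]
In every QdCM, with conjunctions of up to $|X|$ formulas, IMLC-equivalence equals
CMC-bisimilarity.
\end{thm}

\begin{proof}
As in Theorem~\ref{thm:cm}, the CMC-bisimulations are the
$\{\fw{\cI},\bw{\cI}\}$-bisimulations, and IMLC defines the same sets as
$\cL(\{\fw{\cI},\bw{\cI}\})$. Apply Lemma~\ref{lem:logic}.
\end{proof}

\section{CoPa-Bisimilarity for QdCMs}\label{sec:copa}

Fix a QdCM $(X,\cC,\cV)$. The next three definitions are Definitions~5.1, 5.3
and~5.10 of~\cite{CLMV25}, in our notation.

\begin{defi}[Path-compatibility]
Let $B \subseteq X \times X$. A path $x_0 \cdots x_\ell$ is
\emph{$B$-compatible} with a path $y_0 \cdots y_m$ of the same direction if there
are $N \geq 1$ and monotone surjections
$f : \{0,\dots,\ell\} \to \{1,\dots,N\}$ and
$g : \{0,\dots,m\} \to \{1,\dots,N\}$, the \emph{matching functions}, such that
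$f(i) = g(j)$ implies $x_i \mathrel{B} y_j$. \closedefi
\end{defi}

\begin{defi}[CoPa-bisimilarity]\label{def:copa}
A symmetric, letter-preserving relation $B$ is a \emph{CoPa-bisimulation} if,
whenever $x \mathrel{B} y$, every forward path from $x$ is $B$-compatible with
some forward path from $y$, and likewise for backward paths.
\emph{CoPa-bisimilarity} is the union of these relations. \closedefi
\end{defi}

\begin{defi}[ICRL]
For $S,T \subseteq X$, let
\[
  \fw{Z}(S,T) = \{\, x \in X \mid
  \text{some forward path from $x$ belongs to } T^*S \,\},
\]
and define $\bw{Z}(S,T)$ in the same way with backward paths. Both operators are
monotone. The logic ICRL is $\cL(\{\fw{Z},\bw{Z}\})$, where
$\fw{Z}(\Phi_1,\Phi_2)$ and $\bw{Z}(\Phi_1,\Phi_2)$ are written
$\fw{\zeta}\,\Phi_1[\Phi_2]$ and $\bw{\zeta}\,\Phi_1[\Phi_2]$. \closedefi
\end{defi}

The following lemma contains all our reasoning about paths.

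\begin{lem}\label{lem:paths}
For any relation $B \subseteq X \times X$, the following are equivalent, where
paths are forward and $Z = \fw{Z}$.
\begin{enumerate}
\item[(a)] If $x \mathrel{B} y$, then every path from $x$ is $B$-compatible with
  some path from $y$.
\item[(b)] $B[Z(S,T)] \subseteq Z(B[S],B[T])$ for all $S,T \subseteq X$.
\item[(c)] If $x \mathrel{B} y$ and $x \to x'$, then $y \in Z(B[x'],B[x])$.
\end{enumerate}
The same holds with backward paths, $\bw{Z}$ and $\leftarrow$.
\end{lem}

\begin{proof}
We use nothing about $\to$ but its reflexivity, so one argument covers both
directions.

(a)$\Rightarrow$(b). Let $x \mathrel{B} y$, let $\pi \in T^*S$ be a path from
$x$, and let $\rho$ be a path from $y$ given by~(a). Since $f$ is onto, every
point of $\rho$ lies in $B[S] \cup B[T]$. Since $f$ and $g$ both end with the
value $N$, the last point of $\rho$ lies in $B[S]$. Stopping $\rho$ at its first
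point in $B[S]$ gives a path from $y$ in $B[T]^*B[S]$.

(b)$\Rightarrow$(c). The path $x\,x'$ shows that $x \in Z(\{x'\},\{x\})$. Apply
(b) to these two singletons.

(c)$\Rightarrow$(a). Let $x_0 \cdots x_\ell$ be a path and let
$y_0 \in B[x_0]$. For $i = 0,\dots,\ell-1$ in turn, (c) yields a path
$w_i\,y_{i+1}$ from $y_i$ with $w_i \in B[x_i]^*$ and $y_{i+1} \in B[x_{i+1}]$.
By repeating its first point $y_i \in B[x_i]$, we can take $w_i$ to be non-empty.
Each $w_i$ then begins with $y_i$, so
\[
  \underbrace{w_0}_{\text{in } B[x_0]}\;
  \underbrace{w_1}_{\text{in } B[x_1]}\;\cdots\;
  \underbrace{w_{\ell-1}}_{\text{in } B[x_{\ell-1}]}\;
  \underbrace{y_\ell}_{\text{in } B[x_\ell]}
\]
is a path from $y_0$ made of $\ell+1$ non-empty blocks. Number the blocks
$1,\dots,\ell+1$. Matching functions are given by $f(i) = i+1$ and the map $g$
that sends each position to the number of its block.
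\end{proof}

\begin{thm}[{\cite[Theorem~5.15]{CLMV25}}]\label{thm:main}
In every QdCM, with conjunctions of up to $|X|$ formulas, ICRL-equivalence equals
CoPa-bisimilarity.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:paths}, the CoPa-bisimulations are the
$\{\fw{Z},\bw{Z}\}$-bisimulations. By Lemma~\ref{lem:logic}, the largest of these
is ICRL-equivalence.
\end{proof}

\begin{exa}
We illustrate the block construction on a model from~\cite{CLMV25}. It has edges
$a \to b \to c$ and $d \to e$, with $a,b,d$ red and $c,e$ green. Let $B$ relate
points of equal colour. Starting from $d$, the two steps of the path $a\,b\,c$
are answered by $d\,d$ and $d\,e$, which gives the blocks $(d)(d)(e)$. Two zones
would suffice here, but the definition does not ask for the least number. Giving
each position its own zone, as \cite[Example~5.4 and Lemma~5.5]{CLMV25} do for
paths of equal length, spares us from ever testing whether a step stays within an
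equivalence class.
\end{exa}

A symmetric, letter-preserving relation satisfying (c) in both directions is
precisely a \emph{divergence-blind stuttering} (DBS) \emph{bisimulation} in the
sense of \cite[Definition~5.7]{CLMV25}. So Lemma~\ref{lem:paths} also gives the
following.

\begin{cor}
In every QdCM, the CoPa-bisimulations are exactly the DBS-bisimulations. In
particular, the two bisimilarities coincide. \qed
\end{cor}

\begin{rem}\label{rem:order}
The proof of (a)$\Rightarrow$(b) uses only that every point of $\rho$ is related
to some point of $\pi$, and that the last points are related. Putting this weaker
requirement in place of compatibility in Definition~\ref{def:copa} therefore
defines the same bisimulations, with no reference to zones. It resembles the
treatment of \emph{until} by Kurtonina and de Rijke~\cite{KR97}.
\end{rem}

\begin{rem}\label{rem:width}
No fixed bound on the size of conjunctions makes Theorem~\ref{thm:main} true for
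all QdCMs, provided there is at least one letter. Under such a bound the formulas
form, up to renaming of indices, a set $L$. Let $X$ be an ordinal with
$|X| > 2^{|L|}$, let $\alpha \to \beta$ mean $\beta \leq \alpha$, and let every
letter hold exactly at the even ordinals. By counting, two distinct points are
logically equivalent. Yet no CoPa-bisimulation $B$ relates distinct points.
Otherwise, let $\beta$ be the least point related to some $\alpha \neq \beta$. By
symmetry $\alpha > \beta$, so $\alpha \to \beta+1$, and (c) gives
$\gamma \leq \beta$ related to $\beta+1$. Parity excludes $\gamma = \beta$, and
minimality excludes $\gamma < \beta$.
\end{rem}

\section{Conclusions}\label{sec:concl}

CM-, CMC- and CoPa-bisimulations are all described by inclusion~\eqref{eq:incl},
for the interior operator, the two directed interiors and the two reachability
operators, respectively. With conjunctions as large as the model, their logical
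characterisations are therefore instances of one lemma about monotone operators.
Our proof of the main theorem keeps three ingredients of the original: an
induction on formulas, separating formulas, and a pass along the given path. It
has no need for the zone-counting function, the splitting of paths at changes of
class, the normalisation of matching functions, or the concatenation of
compatible pairs.

Lemma~\ref{lem:logic} applies equally to reachability along continuous paths,
whereas Lemma~\ref{lem:paths} relies on a path having finitely many steps. It
would be interesting to know for which continuous models the inclusion can still
be expressed by matching paths zone by zone.

\appendix
\section{The Earlier Definition of CoPa-Bisimilarity}

In~\cite{CLMV22}, CoPa-bisimilarity is the union of the symmetric,
letter-preserving relations $B$ with the following property, for forward paths
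with $Z = \fw{Z}$ and for backward paths with $Z = \bw{Z}$.
\begin{enumerate}
\item[(d)] If $x \mathrel{B} y$, and $x_0 \cdots x_\ell$ is a path from $x$ with
  $x_i \mathrel{B} y$ for all $i < \ell$, then $y \in Z(B[x_\ell],B[x])$.
\end{enumerate}

\begin{prop}[{\cite[Proposition~A.2]{CLMV25}}]
In every QdCM, this union equals the CoPa-bisimilarity of
Definition~\ref{def:copa}.
\end{prop}

\begin{proof}
The case $\ell = 1$ of (d) is (c), so every such $B$ is a CoPa-bisimulation by
Lemma~\ref{lem:paths}. Conversely, let $E$ be CoPa-bisimilarity. By the proof of
Theorem~\ref{thm:main}, $E$ is a letter-preserving equivalence relation
satisfying~(b). For $B = E$, the hypotheses of (d) give
$x \in Z(\{x_\ell\},E[x])$. Hence
$y \in Z(E[x_\ell],E[E[x]]) = Z(E[x_\ell],E[x])$, and $E$ satisfies~(d).
\end{proof}

\end{document}
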